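# Approximation Thresholds for Multifaceted Influence with Interdependent Pieces and Concave Adoption

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multifaceted campaign spreads several message pieces through a network, and users adopt it according to how many pieces they receive. Li, Fan, Ovchinnikov and Karras studied how to assign such pieces to promoters when the pieces travel independently. They proposed, as a next step, to make adoption submodular and let the pieces interact.**

**We determine how far this proposal can go when the probability of forwarding a piece is scaled by a factor that depends on the other pieces the sender holds. Fix the number of pieces, the scaling rule, and a concave adoption curve. If some factor exceeds one, then choosing promoters from a given pool is NP-hard to approximate within $n^{1-\varepsilon}$. Otherwise there is an explicit constant $\rho$ such that a randomized polynomial-time algorithm achieves ratio $\rho-\varepsilon$, while ratio $\rho+\varepsilon$ is NP-hard. This constant depends only on which sets of pieces are free of interference, not on the strength of the interference or on the curve. It lies between $1/(\chi+\frac1{e-1})$ and $(1-e^{-\chi})/\chi$, where $\chi$ is the fractional chromatic number of the interference pattern. Thus every nontrivial rule of this kind makes the ratio $1-1/e$ NP-hard to attain.**

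## I. Introduction

The pieces of a campaign pass through the same users. Someone who has just seen a candidate's statement on taxes may be more willing to share a statement on healthcare, or may have no attention left for it. Both cooperation and competition between messages have been observed in social media [14].

The *Optimal Influential Pieces Assignment* (OIPA) problem of Li et al. [11] leaves out these effects. It asks for $k$ assignments of pieces to promoters that maximize expected adoption, assuming that the pieces propagate independently. Its logistic adoption curve is not concave in general. Li et al. prove strong inapproximability, and obtain ratio $1-1/e$ by a branch-and-bound search that has no polynomial time bound. They close by suggesting that one relax adoption to a monotone submodular model and add interdependence between the pieces.

In this paper, we carry out that program for a general family of local interactions. An *interaction rule* gives a multiplier $g_j(B)$ for the probability of forwarding piece $j$ when the sender also holds the set $B$ of pieces. A rule is *reinforcing* if some multiplier exceeds one, and *damping* otherwise. We classify every fixed rule.

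Reinforcing rules admit no useful guarantee. Damping rules are more subtle: the objective is in general neither monotone nor submodular, yet it has a constant approximation threshold. Call a set of pieces *compatible* if its members do not affect one another. A cautious planner would run the greedy algorithm on each compatible set and keep the best result. This seems wasteful, since a good plan may route interfering pieces around each other, and the interference may be very weak. Our main result is that, for concave adoption, no efficient algorithm has a better worst-case ratio unless NP ⊆ BPP.

Our contributions, for a fixed number of pieces, rule and adoption curve, are as follows:

- For every reinforcing rule, approximation within $n^{1-\varepsilon}$ is NP-hard when the promoter pool is part of the input, as it is in OIPA (Theorem 1).
- For every damping rule, ratio $\rho+\varepsilon$ is NP-hard, where $\rho$ is given by a min–max formula over the compatible sets. This holds on acyclic networks of constant depth in which every user may be a promoter (Theorem 2).
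- For every damping rule and concave curve, the cautious planner achieves $\rho-\varepsilon$ (Theorem 3).
- We bound $\rho$ through the fractional chromatic number (Theorem 4). For pairwise damping along a perfect graph with clique number $\omega$, it equals $1/(\omega+\frac1{e-1})$.

For instance, the default experimental setting of [11] has three pieces and a concave curve. If each piece damps each other piece by one percent, the threshold falls from about $0.632$ to about $0.279$. It is then attained by TIM, the single-piece baseline of [11].

Section II reviews related work and Section III defines the problem. Section IV proves the lower bounds, Section V gives the algorithm, and Section VI evaluates the threshold. Section VII concludes.

## II. Related Work

We group earlier work on Influence Maximization (IM) by how the messages interact.

**Native IM:** For one message under the independent cascade model, the spread is monotone and submodular [10]. Greedy selection therefore approaches ratio $1-1/e$ [15], which is optimal by Feige's theorem [8]. Barman et al. [3] extend Feige's method to obtain exact thresholds for concave coverage objectives. Without submodularity, IM can be hard within $n^{1-\varepsilon}$ [10], and Schoenebeck and Tao [17] prove polynomial hardness for every fixed 2-quasi-submodular local influence function.

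Like [17], we fix the local behavior before constructing the hard instance. Unlike there, our non-submodular objectives have positive thresholds under damping.

**Competitive IM:** Much of this literature seeds one message against given opponents [4], [19]. Closest to us, Banerjee et al. [2] let one planner seed $m$ competing items to maximize welfare in a utility-driven model. They rule out a universal constant ratio and give instance-dependent guarantees, including roughly $(1-1/e)/m$ from the best single item when nothing is seeded in advance.

The idea of retreating to one message thus appears in both [2] and [11]. We extend it to arbitrary interference patterns, determine its exact ratio, and prove a matching lower bound for each rule.

**Comparative IM:** Datta et al. [7] treat products that spread independently. Lu et al. [12] model two items that compete with or complement each other, and Chen and Zhang [6] characterize when the spread in that model is submodular. Sun et al. [18] optimize two interacting processes by message passing.

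Our multipliers are inspired by [12] and [14], although our model does not contain theirs. We classify approximability rather than submodularity, for any fixed number of jointly seeded pieces.

## III. Preliminaries

We first describe propagation (Section III-A) and then the optimization problem (Section III-B). Table I collects the notation.

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $G(V,E)$, $n$, $V^p$ | network, number of users, promoter pool |
| $\ell$, $k$ | number of pieces, budget |
| $g$, $\varphi$ | interaction rule, adoption curve |
| $\sigma$, $f$ | adoption utility with and without interaction |
| $\mathcal C$, $\rho$ | compatible sets, threshold |
| $\kappa$ | the constant $1/(e-1)$ |

### A. Interdependent Influence Model

As in [11], each edge $e$ of a directed graph has a vector $\mathbf p(e)$ of topic-wise probabilities. Each piece $j\in[\ell]=\{1,\dots,\ell\}$ has a topic distribution $\mathbf t_j$, and its base probability on $e$ is $p_j(e)=\mathbf t_j\cdot\mathbf p(e)$.

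**Definition 1.** *An* interaction rule *specifies a rational number $g_j(B)\ge0$ for each $j\in[\ell]$ and $B\subseteq[\ell]\setminus\{j\}$, with $g_j(\emptyset)=1$. It is* reinforcing *if some $g_j(B)>1$, and* damping *otherwise. The damping rule $g\equiv1$ is called* neutral.

At time $0$, each promoter receives the pieces assigned to it. Suppose user $u$ first receives piece $j$ at time $t$. Let $B$ be the set of other pieces that $u$ has received up to and including time $t$. Then $u$ makes one attempt on each outgoing edge $e=(u,v)$, which delivers $j$ to $v$ at time $t+1$ with probability $\min\{1,g_j(B)p_j(e)\}$. The neutral rule gives the model of [11].

We realize this process with independent *coins* $\xi_{e,j}$, uniform on $[0,1)$. An attempt succeeds exactly when $\xi_{e,j}<g_j(B)p_j(e)$.

In our constructions, piece $j$ concerns topic $j$ only. A *$j$-edge* has base probability $0$ for all other pieces and, unless stated otherwise, $1$ for piece $j$.

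### B. Problem Definition

An *adoption curve* is a nondecreasing function $\varphi:\{0,\dots,\ell\}\to[0,1]$ with $\varphi(0)=0<\varphi(1)$. It is *concave* if its increments are nonincreasing. Li et al. use $\varphi(x)=1/(1+e^{\alpha-\beta x})$ for $x\ge1$. Their default choice $\alpha=2$, $\beta=1$ is concave.

A *plan* is a set $S\subseteq V^p\times[\ell]$ of assignments. If user $v$ eventually receives $N_v$ distinct pieces, the *adoption utility* of the plan is
$$\sigma(S)=\sum_{v\in V}\mathbb E[\varphi(N_v)].$$

**Definition 2** (Interdependent OIPA)**.** *Fix $\ell$, $g$ and $\varphi$. Given a network, the pieces, a nonempty pool $V^p\subseteq V$ and a budget $1\le k\le\ell n$, find a plan of size at most $k$ that maximizes $\sigma$. We write $OPT$ for the maximum.*

**Example 1.** *Let $\ell=2$, $g_1(\{2\})=g_2(\{1\})=\frac12$ and $\varphi(x)=\min\{x,1\}$. A user $v$ has an incoming 1-edge from $x$, incoming 2-edges from $y$ and $y'$, and 1-edges to ten followers. The plan $\{(x,1)\}$ has utility 12. Adding $(y,2)$ lowers it to 8, so $\sigma$ is not monotone. The marginal gain of $(y',2)$ is $-4$ before this addition and $+1$ after it, so $\sigma$ is not submodular.*

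## IV. Problem Analysis

We define the threshold in Section IV-A, and prove the two lower bounds in Sections IV-B and IV-C. Both lower bounds are gap reductions. The utility of a plan can be estimated by simulation, so they also exclude randomized polynomial-time algorithms unless NP ⊆ BPP.

### A. Properties of the Adoption Utility

**Definition 3.** *A set $J\subseteq[\ell]$ is* compatible *if $g_j(B)=1$ for all $j\in J$ and $B\subseteq J\setminus\{j\}$. The family of compatible sets is denoted $\mathcal C$.*

This family contains all singletons and is closed under taking subsets. Let $f(S)$ be the utility of $S$ under the neutral rule.

**Lemma 1.** *Under a damping rule, $\sigma(S)\le f(S)$, with equality if the pieces used by $S$ form a compatible set. If $\varphi$ is concave, then $f$ is monotone and submodular.*

*Proof.* Fix the coins, and call $e$ *live* for $j$ if $\xi_{e,j}<p_j(e)$. Under the neutral rule, piece $j$ reaches exactly the users reachable from its promoters along edges live for $j$. Under a damping rule, only attempts on live edges can succeed. If the pieces used are compatible, all such attempts succeed. This proves the first claim.

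For fixed coins and the neutral rule, $N_v$ is a coverage function of $S$. A nondecreasing concave function of a coverage function is monotone and submodular, and sums and expectations preserve both properties. □

Let $\Delta$ be the set of probability vectors in $\mathbb R^\ell$. For a vector $a$, write $a(J)=\sum_{j\in J}a_j$.

**Definition 4.** *For $a,b\in\Delta$, let*
$$\Psi(a,b)=\sup\Big\{\sum_j a_j(1-e^{-s_j})\;:\;s\in\mathbb R^\ell_{\ge0},\ \operatorname{supp}(s)\in\mathcal C,\ \sum_jb_js_j\le1\Big\}.$$
*The* threshold *of a damping rule is $\rho=\inf_{a,b\in\Delta}\Psi(a,b)$.*

Think of $a_j$ and $b_j$ as the shares of utility and budget that an optimal plan owes to piece $j$. The planner picks a compatible set and gives each of its pieces $s_j$ times that piece's optimal budget. It then recovers a $1-e^{-s_j}$ fraction of that piece's utility.

**Lemma 2.** *For every $T>0$,*
$$|\Psi(a,b)-\Psi(a',b')|\le\|a-a'\|_1+T\|b-b'\|_1+e^{-T}.$$

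The proof is in the appendix. It follows that $\Psi$ is continuous, the infimum is attained, and $\rho$ can be computed to any precision by a finite grid search.

### B. Hardness under Reinforcement

The first reduction adapts the set cover construction of Kempe et al. [10]. Repetition along a path amplifies any reinforcement, however slight.

**Theorem 1.** *Fix a reinforcing rule, any adoption curve, and $\varepsilon\in(0,1)$. With $V^p$ part of the input, it is NP-hard to approximate $OPT$ within a factor $n^{1-\varepsilon}$.*

*Proof.* Let $g^*>1$ be the largest multiplier. Choose $(j,B)$ with $g_j(B)=g^*$ and $|B|$ minimum. Then $B\neq\emptyset$, and
$$h=\max_{B'\subsetneq B}g_j(B')/g^*\in(0,1).$$

Take a Set Cover instance with $r$ elements, $m$ sets and budget $k_0$. Put $H=(r+m)^{\lceil2/\varepsilon\rceil}$ and $L=\lceil\ln H/\ln(1/h)\rceil$. We build the following instance:

1) Create a path of $j$-edges consisting of a source, a head, one block of $L$ vertices per element, and a tail. Edges leaving block vertices have base probability $1/g^*$.
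2) Join the tail to $H$ leaves by $j$-edges.
3) For each set $F$ and each $i\in B$, create a vertex $(F,i)$. Give it $i$-edges to all vertices in the blocks of the elements of $F$.
4) Let $V^p$ consist of the source and the vertices $(F,i)$, and let $k=|B|k_0+1$.

Suppose a cover of size at most $k_0$ exists. Assign $j$ to the source, and assign $i$ to $(F,i)$ for each $F$ in the cover and each $i\in B$. Every block vertex holds exactly $B$ before $j$ arrives, so $j$ reaches all leaves. Hence $OPT\ge\varphi(1)H$.

Suppose no such cover exists. A plan can reach a leaf only if it assigns $j$ to the source. Some $i\in B$ then has at most $k_0$ promoters, so some block never receives $i$. Piece $j$ crosses that block only if $L$ independent coins are all below $h$, which has probability at most $1/H$. Hence $OPT\le n_0+1$, where $n_0=O(H^{\varepsilon/2}\log H)$ is the number of non-leaf vertices.

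Since $n=H+n_0$, the ratio between the two cases exceeds $n^{1-\varepsilon}$ on all sufficiently large instances. □

### C. Hardness under Damping

We now prove the main lower bound. In the hard instances, interfering pieces can avoid one another only by encoding a solution of Label Cover.

A *Label Cover* instance consists of a bipartite graph with sides $U$ and $W$, regular on each side, two alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{uw}:\Sigma\to\Gamma$ for each edge. A labeling of $U$ from $\Sigma$ and of $W$ from $\Gamma$ *satisfies* $uw$ if $\pi_{uw}$ sends the label of $u$ to that of $w$. We use the PCP theorem [1] and parallel repetition [16], applied to the regular formulas of [8].

**Fact 1.** *For every $\delta>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish YES instances, where some labeling satisfies all edges, from NO instances, where every labeling satisfies at most a $\delta$ fraction.*

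**Parameters.** Fix $\eta\in(0,1)$. By Lemma 2, choose $a,b\in\Delta$ with positive rational entries and $\Psi(a,b)\le\rho+\eta$. Write $b_j=c_j/C$, where the $c_j$ are positive integers with sum $C$. Apply Fact 1 with $\delta=\eta^2/C$.

Let $g_+$ be the smallest positive multiplier, and set
$$\nu=\min_{(j,B):\,g_j(B)<1}g_+^{|B|}\big(1-g_j(B)\big),\qquad L=\Big\lceil\frac1\nu\ln\frac C\eta\Big\rceil,\qquad d=\Big\lceil\frac1\eta\ln\frac{|\Gamma|}\eta\Big\rceil .$$
For the neutral rule, take $\nu=1$. All these quantities are constants, and
$$(1-\nu)^L\le\eta/C,\qquad(1-\eta)^d\le\eta/|\Gamma|.\tag{1}$$

**Construction.** Given a Label Cover instance, we proceed as follows.

1) *Slots.* The slots of piece $j$ are the elements of $Q_j=[c_j]\times U^d$. For $w\in W$, let $Q_j(w)$ consist of the slots $(c,u_1,\dots,u_d)$ with $u_1$ adjacent to $w$. The budget is $k=\sum_j|Q_j|$, so $|Q_j|=b_jk$.

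2) *Sources.* For each slot $(c,u_1,\dots,u_d)\in Q_j$ and each $(\tau_1,\dots,\tau_d)\in\Sigma^d$, create a $j$-source belonging to that slot. It *proposes* the label $\tau_m$ for $u_m$, for every $m\in[d]$. Its *claim* on a neighbor $w$ of $u_1$ is $\pi_{u_1w}(\tau_1)$.

3) *Lanes.* For each $j$-source $y$ and each neighbor $w$ of its vertex $u_1$, create a path of $j$-edges, called the lane $(y,w)$. It consists of a head, one segment of $L$ vertices for each $B$ with $g_j(B)<1$, and a tail. Add a $j$-edge from $y$ to the head.

4) *Disputes.* A source *disputes* the lane $(y,w)$ if it proposes a label $\tau$ for some neighbor $u$ of $w$ such that $\pi_{uw}(\tau)$ differs from the claim of $y$ on $w$. For each segment $B$ of the lane and each $i\in B$, add $i$-edges from every $i$-source that disputes the lane to all vertices of that segment.

5) *Targets.* For each $w\in W$ and each function $\psi:\Gamma\to Q_j(w)$, create a $j$-target $(w,\psi)$. For a $j$-source $y$ that claims $r$ on $w$, add a $j$-edge from the tail of $(y,w)$ to this target if $\psi(r)$ is the slot of $y$.

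6) *Weights.* Choose a polynomially bounded integer $H$ such that $\eta H$ is at least the number of sources and lane vertices, and each $a_jH$ is a multiple of the number of $j$-targets. Replace each $j$-target by equally many twins, so that there are $a_jH$ of them in total.

7) *Replicas.* Make $M=\lceil k/\eta\rceil$ replicas of all lanes and targets, attached to the same sources. Set $V^p=V$.

Step 5 is a form of Feige's partition system [8]. Step 4 uses label conflicts in the manner of [9], and the tuples in Step 1 are a simple form of the padding used in fortification [13].

The network has polynomial size and is acyclic. Its paths have at most $2^{\ell-1}L+3$ edges. Regularity gives a sampling property that we use repeatedly: if $w\in W$ is uniform and $q\in Q_j(w)$ is uniform, then $q$ is uniform in $Q_j$, and given $q$, the vertex $w$ is a uniform neighbor of $u_1$.

**Lemma 3.** *For a YES instance, $OPT\ge\varphi(1)MH$.*

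*Proof.* Fix a satisfying labeling. In each slot of each piece $j$, assign $j$ to the source whose proposals follow this labeling. The plan has size $k$.

Every claim of a selected source on $w$ is the label $r$ of $w$. Hence no selected source disputes a lane of a selected source, and each such lane carries its piece to its tail. The target $(w,\psi)$ receives its piece from the selected source in slot $\psi(r)$. □

For NO instances, the key point is that a piece with non-negligible reach must occupy many slots. Its proposals then contradict one another almost everywhere, so it disputes almost every lane, whatever that lane claims.

**Lemma 4.** *For a NO instance, fix a plan of size at most $k$ and a replica that contains no promoter of the plan. Let $R_j$ be the expected fraction of the $j$-targets of this replica that receive piece $j$. Then*
$$\sum_ja_jR_j\le\rho+(2\ell+2)\eta .$$

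*Proof.* Sources have no incoming edges, so each holds exactly the pieces assigned to it. Call a $j$-source *effective* if it holds $j$ and its multiplier for $j$ is positive. Other sources transmit nothing.

Let $s_j$ be the number of effective $j$-sources divided by $|Q_j|$. The budget gives
$$\sum_jb_js_j\le1,\qquad\text{and hence}\qquad s_j\le C.$$

Call piece $j$ *active* if at least an $\eta/|\Gamma|$ fraction of its slots contain an effective source. Let $A$ be the set of active pieces, and put
$$J=\{j\in A:\ g_j(B)=1\text{ for all }B\subseteq A\setminus\{j\}\}.$$
The set $J$ is compatible.

Fix $j$. Let $x_{w,r}$ be the fraction of slots in $Q_j(w)$ that contain an effective source claiming $r$ on $w$. Piece $j$ enters the replica only through the lanes of effective $j$-sources. The values of a uniformly random $\psi$ are independent, so
$$R_j\le\mathbb E_w\Big[1-\prod_{r\in\Gamma}(1-x_{w,r})\Big].\tag{2}$$
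We consider three cases.

*First, $j\notin A$.* Then $\mathbb E_w[x_{w,r}]<\eta/|\Gamma|$ for each $r$. Inequality (2) and a union bound give $R_j\le\eta$.

*Second, $j\in A\setminus J$.* Choose $B\subseteq A\setminus\{j\}$ with $g_j(B)<1$, and let $i\in B$. Let $U_i\subseteq U$ be the set of vertices for which some effective $i$-source proposes a label. All slots containing effective $i$-sources lie in $[c_i]\times U_i^d$. Since $i$ is active, (1) gives
$$(|U_i|/|U|)^d\ge\eta/|\Gamma|\ge(1-\eta)^d.$$
Thus $|U_i|\ge(1-\eta)|U|$.

Give each vertex of $U_i$ one label proposed for it by an effective $i$-source. Say that $i$ *contests* $w$ if two neighbors of $w$ in $U_i$ have labels that project to different elements of $\Gamma$. Every uncontested $w$ can be labeled so that all its edges to $U_i$ are satisfied. At most an $\eta$ fraction of all edges miss $U_i$. As this is a NO instance, at most a $\delta+\eta\le2\eta$ fraction of $W$ is uncontested.

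Hence all but a $2\ell\eta$ fraction of $W$ is contested by every $i\in B$. Fix such a $w$ and a lane $(y,w)$ of piece $j$. For each $i\in B$, one of the two different projections differs from the claim of $y$. We may therefore fix an effective $i$-source that disputes the lane.

For a vertex $v$ in segment $B$ of the lane, consider the following event: the coins on the $|B|$ edges from these sources to $v$ are below $g_+$, and the coin for $j$ on the edge leaving $v$ is at least $g_j(B)$. This event has probability at least $\nu$. When it occurs, $v$ receives all of $B$ at time 1, before $j$ can arrive. No piece outside $B\cup\{j\}$ can reach $v$, so $v$ fails to forward $j$.

The events for the $L$ vertices of the segment use disjoint coins. By (1), the lane carries $j$ to its tail with probability at most $\eta/C$.

Each lane $(y,w)$ feeds a $1/|Q_j(w)|$ fraction of the $j$-targets over $w$. The number of effective sources in slots of $Q_j(w)$, divided by $|Q_j(w)|$, has mean $s_j$. Therefore
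$$R_j\le2\ell\eta+s_j\eta/C\le(2\ell+1)\eta .$$

*Third, $j\in J$.* Put $X_w=\sum_rx_{w,r}$ and $\mu_w=\max_rx_{w,r}$. Then $\mathbb E_w[X_w]\le s_j$.

Label each $w$ by an $r$ that attains $\mu_w$. For $u\in U$, let $\operatorname{val}(u)$ be the largest fraction of the edges at $u$ that a single label of $u$ satisfies against this labeling. Then $\mathbb E_u[\operatorname{val}(u)]\le\delta$.

Now $\mathbb E_w[\mu_w]$ is the probability that, for a random pair $(w,q)$ with $q\in Q_j(w)$, some effective source in $q$ claims the label of $w$. By Markov's inequality, at most an $\eta$ fraction of the slots contain more than $C/\eta$ effective sources. For any other slot, the probability over $w$ is at most $(C/\eta)\operatorname{val}(u_1)$. Hence
$$\mathbb E_w[\mu_w]\le\eta+C\delta/\eta=2\eta .$$

On $[0,1]$ we have $0\le1-x\le e^{-x}\le1-x+x^2/2$. Replacing one factor at a time gives
$$e^{-X_w}-\prod_r(1-x_{w,r})\le\sum_r\frac{x_{w,r}^2}{2}\,e^{x_{w,r}-X_w}\le\frac{\mu_w}2X_we^{1-X_w}\le\frac{\mu_w}2 .$$
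By (2) and Jensen's inequality, $R_j\le1-e^{-s_j}+\eta$.

Combining the three cases,
$$\sum_ja_jR_j\le\sum_{j\in J}a_j(1-e^{-s_j})+(2\ell+1)\eta .$$
The restriction of $s$ to $J$ is feasible in Definition 4, so the sum on the right is at most $\Psi(a,b)\le\rho+\eta$. □

The two lemmas yield the following result.

**Theorem 2.** *Fix a damping rule, any adoption curve, and $\varepsilon\in(0,1-\rho)$. Given an instance and an integer $K$, it is NP-hard to distinguish $OPT\ge\varphi(1)K$ from $OPT\le(\rho+\varepsilon)\varphi(1)K$. This holds on acyclic networks of constant depth, with base probabilities in $\{0,1\}$ and $V^p=V$.*

*Proof.* Take $K=MH$. Lemma 3 handles YES instances.

Consider any plan in a NO instance. At most $k\le\eta M$ replicas contain a promoter, and they have at most $\eta K$ targets. There are also at most $\eta K$ sources and lane vertices. Each of these users contributes at most 1. In the remaining replicas, a target can receive only its own piece. Lemma 4 therefore gives
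$$OPT\le\varphi(1)K\big(\rho+(2\ell+2)\eta\big)+2\eta K.$$
Choose $\eta$ small enough that $(2\ell+2+2/\varphi(1))\eta\le\varepsilon$. □

## V. Approximation Algorithms

We now match Theorem 2 for concave curves. Section V-A estimates the utility and Section V-B analyzes greedy selection. Section V-C treats weak interactions on shallow networks.

### A. Utility Estimation

By Lemma 1, it suffices to estimate $f$. We use the multi-reverse-reachable (MRR) sets of [11], which extend the method of [5]. One sample consists of a uniformly random user $v$ and fresh coins. For each piece $j$, it records the set of users that reach $v$ along edges live for $j$.

Given $\theta$ samples, let $N^{(i)}(S)$ count the pieces $j$ whose set in sample $i$ contains a promoter assigned $j$. Put
$$\hat f(S)=\frac n\theta\sum_{i=1}^\theta\varphi\big(N^{(i)}(S)\big).$$
This estimator is unbiased. For concave $\varphi$, it is monotone and submodular, and $\varphi(\ell)\le\ell\varphi(1)$.

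There are at most $(\ell n+1)^k$ plans of size at most $k$. Take
$$\theta=\big\lceil2\ell^2n^2\varepsilon^{-2}\big(k\ln(\ell n+1)+\ln(2n)\big)\big\rceil .$$
By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all these plans satisfy
$$|\hat f(S)-f(S)|\le\varepsilon\varphi(1)/2.\tag{3}$$

### B. Greedy Selection over Compatible Sets

**Algorithm 1** CompatibleGreedy

1. Draw $\theta$ MRR sets and form $\hat f$.
2. For each nonempty $J\in\mathcal C$, start with $S_J=\emptyset$. Repeat $k$ times: add to $S_J$ an assignment $x\in V^p\times J$ that maximizes $\hat f(S_J\cup\{x\})$.
3. Return the plan $S_J$ with the largest value of $\hat f$.

The algorithm does not know how an optimal plan divides its budget. The next lemma refines the analysis of [15] to show that greedy selection matches the bound for every division at once.

Fix an optimal plan $S^*$. Let $O_j$ be its assignments of piece $j$, and put $k_j=|O_j|$ and $O_I=\bigcup_{j\in I}O_j$. Define
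$$a_j=\hat f(O_{[j]})-\hat f(O_{[j-1]})\ge0 .$$
Then $\sum_ja_j=\hat f(S^*)$, and submodularity gives $a(I)\le\hat f(O_I)$ for every $I$.

**Lemma 5.** *Let $\varphi$ be concave. For every nonempty $J\in\mathcal C$ and every $s\ge0$ with $\sum_{j\in J}k_js_j\le k$,*
$$\hat f(S_J)\ge\sum_{j\in J}a_j(1-e^{-s_j}).$$

*Proof.* Let all sums range over the $j\in J$ with $a_j>0$. These indices have $k_j\ge1$. If there are none, the claim is trivial. Define
$$\Phi(x)=\max\Big\{\sum a_j(1-e^{-s_j}):\ s\ge0,\ \sum k_js_j\le x\Big\}.$$
Let $v_m$ be the greedy value after $m$ steps. We prove $v_m\ge\Phi(m)$ by induction, starting from $v_0=\Phi(0)=0$.

By continuity, choose $0<\lambda\le\max_ja_j/k_j$ such that the numbers
$$s_j^\lambda=\max\{0,\ln(a_j/(\lambda k_j))\}$$
satisfy $\sum k_js_j^\lambda=m$. Let $I$ be the nonempty set of our indices with $a_j\ge\lambda k_j$, and put $k_I=\sum_{j\in I}k_j$. The objective value at $s^\lambda$ is $a(I)-\lambda k_I$.

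Each $s_j^\lambda$ maximizes $a_j(1-e^{-s})-\lambda k_js$ over $s\ge0$. Consequently
$$\Phi(m)=a(I)-\lambda k_I,\qquad\Phi(m+1)\le\Phi(m)+\lambda .$$

All $k_I$ assignments in $O_I$ are available to the greedy step. By monotonicity and submodularity, one of them has marginal gain at least $(\hat f(O_I)-v_m)/k_I$. Therefore
$$v_{m+1}\ge\Big(1-\frac1{k_I}\Big)v_m+\frac{a(I)}{k_I}\ge\Phi(m)+\frac{a(I)-\Phi(m)}{k_I}=\Phi(m)+\lambda\ge\Phi(m+1).\qquad\square$$

**Theorem 3.** *Fix a damping rule and a concave adoption curve. Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1-1/n$, it returns a plan $S$ with $\sigma(S)\ge(\rho-\varepsilon)OPT$.*

*Proof.* There are at most $2^\ell$ greedy runs, each taking polynomial time. We claim that $\hat f(S)\ge\rho\hat f(S^*)$.

This is trivial if $\hat f(S^*)=0$. Otherwise, choose $b\in\Delta$ with $b_j\ge k_j/k$ for all $j$. Every $s$ that is feasible for $b$ in Definition 4 satisfies $\sum_jk_js_j\le k$. Lemma 5 then gives
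$$\hat f(S)\ge\hat f(S^*)\,\Psi\big(a/\hat f(S^*),\,b\big)\ge\rho\hat f(S^*).$$

Now suppose (3) holds. The plan $S$ uses a compatible set, so Lemma 1 yields
$$\sigma(S)=f(S)\ge\rho f(S^*)-\varepsilon\varphi(1)\ge\rho\,OPT-\varepsilon\varphi(1).$$
Finally, $OPT\ge\varphi(1)$, since a promoter receives its own piece. □

Theorems 2 and 3 show that $\rho$ is the exact threshold for concave curves. For any other fixed curve, we can run Algorithm 1 with $\min\{x,1\}$ in place of $\varphi$ and lose a further factor $\varphi(1)/\varphi(\ell)$. Together with Theorem 1, this gives a dichotomy that covers every fixed logistic curve.

**Corollary 1.** *Unless NP ⊆ BPP, Interdependent OIPA with a fixed rule and a fixed adoption curve has a randomized polynomial-time constant-factor approximation if and only if the rule is damping.*

### C. Weak Interactions on Shallow Networks

The lanes in Section IV-C grow longer as the interaction grows weaker. The following bound, proved in the appendix, shows that this is necessary.

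**Proposition 1.** *Let $\varphi$ be concave, let all multipliers lie in $[\gamma,1/\gamma]$ for some $\gamma\in(0,1]$, and let every simple directed path have at most $D$ edges. Then $\gamma^Df\le\sigma\le\gamma^{-D}f$. Hence greedy selection on $\hat f$ over all pieces has ratio $\gamma^{2D}(1-1/e-\varepsilon)$, with probability at least $1-1/n$.*

Consider two pieces that damp each other by a factor $\gamma$ close to 1. At depth $o(1/(1-\gamma))$, the ratio $1-1/e-o(1)$ is achievable. In our construction $\nu=\gamma(1-\gamma)$, so depth $O_\varepsilon(1/(1-\gamma))$ already makes $\rho+\varepsilon$ NP-hard. The depth in Theorem 2 thus has the right order in this case.

## VI. Evaluation of the Threshold

We relate $\rho$ to two combinatorial parameters. Let $\omega$ be the largest number of pieces no two of which are compatible. Let $\chi$ be the minimum of $\sum_{J\in\mathcal C}w_J$ over weights $w\ge0$ with $\sum_{J\ni j}w_J\ge1$ for all $j$. Since $\mathcal C$ is closed under subsets, these constraints can be made equalities. Recall that $\kappa=1/(e-1)$.

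**Theorem 4.** *Every damping rule satisfies*
$$\frac1{\chi+\kappa}\le\rho\le\min\Big\{\frac{1-e^{-\chi}}\chi,\ \frac1{\omega+\kappa}\Big\}.$$
*In particular, $\rho=1-1/e$ for the neutral rule, and $\rho<1-1/e$ for every other damping rule.*

*Proof.* Fix $a,b\in\Delta$ and write $\Psi=\Psi(a,b)$. For $J\in\mathcal C$ with $b(J)>0$, take $s_j=1/b(J)$ on $J$. Since $e^x-1\ge(e-1)x$ for $x\ge1$,
$$a(J)\le\Psi\cdot\Big(1+\frac1{e^{1/b(J)}-1}\Big)\le\Psi\cdot\big(1+\kappa b(J)\big).\tag{4}$$
If $b(J)=0$, letting $s_j\to\infty$ on $J$ gives the same final bound. Sum (4) with optimal weights $w_J$ that cover each piece exactly once. This gives $1\le\Psi\cdot(\chi+\kappa)$, which is the lower bound.

By linear programming duality, there is $z\ge0$ with $\sum_jz_j=\chi$ and $z(J)\le1$ for all $J\in\mathcal C$. Take $a=b=z/\chi$. By Jensen's inequality, a feasible $s$ supported on $J$ has value at most $b(J)(1-e^{-1/b(J)})$, read as 0 if $b(J)=0$. This expression increases with $b(J)$, and $b(J)\le1/\chi$. The first upper bound follows.

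For the second, suppose pieces $1,\dots,\omega$ are pairwise incompatible. Take
$$b=(1,0,\dots,0),\qquad a_1=\frac{1+\kappa}{\omega+\kappa},\qquad a_2=\dots=a_\omega=\frac1{\omega+\kappa}.$$
A compatible set contains at most one of these pieces, and $s_1\le1$. Since $(1+\kappa)(1-1/e)=1$, we get $\Psi(a,b)\le1/(\omega+\kappa)$.

Finally, $\chi=1$ exactly when $[\ell]$ is compatible, that is, when the rule is neutral. The last claim follows because $(1-e^{-\chi})/\chi$ is strictly decreasing. □

A damping rule is *pairwise* if $g_j(B)=\prod_{i\in B}\gamma_{ij}$ with all $\gamma_{ij}\in[0,1]$. Its *interference graph* joins $i$ and $j$ when $\gamma_{ij}<1$ or $\gamma_{ji}<1$. The compatible sets are the independent sets of this graph, $\chi$ is its fractional chromatic number, and $\omega$ is its clique number.

**Corollary 2.** *If $\chi=\omega$, and in particular for a pairwise rule with a perfect interference graph, then $\rho=1/(\omega+\kappa)$.*

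When no two pieces are compatible, Algorithm 1 solves a classical IM problem for each piece and keeps the best one. This is the TIM baseline of [11].

**Example 2.** *The lower bound of Theorem 4 is not always the threshold. Let $\ell=3$ and $g_j(B)=\min\{1,2/(|B|+1)\}$, so that a user has attention for two pieces. Then $\chi=3/2$, with weight $\frac12$ on each pair.*

*Suppose $\Psi(a,b)=1/(3/2+\kappa)$ for some $a,b$. Then (4) is tight for all three pairs, which forces $b(J)\in\{0,1\}$ for each of them. So, without loss of generality, $b=(1,0,0)$. This gives $\Psi\ge a_2+a_3$ and $\Psi\ge(1-1/e)a_1+(a_2+a_3)/2$. Adding these with weights $(1-\kappa)/2$ and $1+\kappa$ yields $\Psi\ge1/(3/2+\kappa/2)$, a contradiction.*

TABLE II: Thresholds for concave adoption

| Interaction rule | Threshold |
|---|---|
| Neutral | $1-1/e\approx0.632$ |
| Three pieces, attention for two | between $0.480$ and $0.518$ |
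| Pairwise, bipartite graph with at least one edge | $1/(2+\kappa)\approx0.387$ |
| Three pieces, every pair interfering | $1/(3+\kappa)\approx0.279$ |
| Reinforcing | no positive constant |

## VII. Conclusion & Future Work

We studied multifaceted campaigns in which the pieces a user holds rescale that user's forwarding probabilities. For a fixed number of pieces and concave adoption, we classified every such rule. Any reinforcement makes the problem hard within $n^{1-\varepsilon}$. Under damping, the exact threshold is $\rho$, and greedy selection over compatible sets attains it up to $\varepsilon$. Within this family, interdependence cannot be added while keeping the ratio $1-1/e$, unless NP ⊆ BPP.

Two questions remain. For non-concave curves under damping, we have constant upper and lower bounds but no exact threshold. Our reduction for reinforcement also uses a restricted promoter pool, and it would be interesting to find the right exponent when every user is eligible.

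## VIII. Appendix

**Proof of Lemma 2.** Let $s$ be feasible for $b$, and put $\zeta=T\|b-b'\|_1$. Define $s'_j=\min\{s_j,T\}/(1+\zeta)$. This vector has the same support as $s$. It is feasible for $b'$, because $\sum_jb'_j\min\{s_j,T\}\le1+\zeta$. By concavity of $1-e^{-x}$,
$$1-e^{-s'_j}\ge\frac{1-e^{-\min\{s_j,T\}}}{1+\zeta}\ge1-e^{-s_j}-e^{-T}-\zeta .$$
Replacing $a$ by $a'$ changes the objective by at most $\|a-a'\|_1$. Take the supremum over $s$, and then exchange the roles of the two pairs. □

**Proof of Proposition 1.** Write $f_p$ for the neutral utility with base probabilities $p$. We first show that $\gamma p''\le p'\le p''$ implies $f_{p'}\ge\gamma^Df_{p''}$.

Generate the live edges for $p'$ by independently thinning those for $p''$. Each edge is retained with probability at least $\gamma$. Suppose a user receives $N\ge1$ pieces before thinning and $N'$ after it. Each of the $N$ pieces arrives along a live path of at most $D$ edges, so $\mathbb E[N']\ge\gamma^DN$. Concavity gives $\varphi(N')\ge(N'/N)\varphi(N)$, and the claim follows.

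Now let $p^+=\min\{1,p/\gamma\}$. Using the same coins for all three processes gives $f_{\gamma p}\le\sigma\le f_{p^+}$. Applying the claim to the pairs $(\gamma p,p)$ and $(p,p^+)$ yields $\gamma^Df\le\sigma\le\gamma^{-D}f$. By [15] and (3), greedy selection on $\hat f$ has ratio $1-1/e-\varepsilon$ for $f$, which gives the stated ratio for $\sigma$. □
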